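# An adaptive linearized ADMM for unbounded constraint operators and its optimal mesh-independent rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive versions of the linearized alternating direction method of multipliers (ADMM) replace the norm of the constraint operator $B$ by local estimates. We determine what can be guaranteed when this norm is infinite, or grows as a mesh is refined. Let $B$ be a closed operator, let the linearized variable range over a closed convex set $Y\subset\operatorname{dom}B$ of diameter at most $R$, and let $\omega$ be the modulus of continuity of $B$ on $Y$. A linearized ADMM with a cumulative acceptance test and a relaxation step attains the ergodic rate $\omega(R/\sqrt k)/\sqrt k$ without knowing $\omega$. We prove that this rate is optimal for every modulus, in the worst case over $Y$ and the dimension, among all randomized methods that use products with $B$ and $B^T$. For the constrained Lasso with $n\ge(k+2)^3$ columns of norm at most one, we also find the exact cost of the mesh: the best worst-case error in the residual norm after $k$ deterministic products has order $k^{-1/2}\min\{1,(\log n)/k\}$.

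**Keywords:** adaptive linearized ADMM, unbounded operator, mesh independence, lower complexity bound, Lasso.

## 1 Introduction

We study the two-block convex program
$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.\tag{1}$$
ADMM [1, 2] minimizes the augmented Lagrangian of (1) in $x$ and $y$ in turn. The linearized variant avoids solving equations in $B^TB$. Given $\beta,r>0$, it maps $(y^k,\lambda^k)$ to $(\hat y^k,\hat\lambda^k)$ by
$$\begin{cases}
x^k\in\arg\min_{x\in X}\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+By^k-b\|^2\},\\
\tilde\lambda^k=\lambda^k-\beta(Ax^k+By^k-b),\\
\hat y^k=\arg\min_{y\in Y}\{g(y)-\langle\tilde\lambda^k,By\rangle+\frac r2\|y-y^k\|^2\},\\
\hat\lambda^k=\lambda^k-\beta(Ax^k+B\hat y^k-b).
\end{cases}\tag{2}$$
This is ADMM with the proximal matrix $D=rI-\beta B^TB$. He, Ma and Yuan [3] proved convergence for $r>\frac34\beta\|B\|^2$ and showed that $\frac34$ is optimal.

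Wang [4] selects $r$ during the run by comparing $\|B(\hat y^k-y^k)\|$ with $\|\hat y^k-y^k\|$, adds a relaxation step, and reports faster convergence on the Lasso. Local estimates of $\|B\|$ are also used in [5–8]. All these analyses assume that $B$ is bounded, and the step sizes they guarantee deteriorate as $\|B\|$ grows. This happens when a differential operator or a continuous dictionary is discretized on finer and finer meshes. One remedy [9] is to invert an elliptic operator, which is the cost that linearization is meant to avoid.

The local test of [4] makes sense even when $\|B\|=\infty$. It therefore raises the question of how far adaptivity can remove $\|B\|$ from the convergence rate. We answer in terms of
$$\omega(t)=\sup\{\|B(y-y')\|: y,y'\in Y,\ \|y-y'\|\le t\},\qquad t>0.\tag{3}$$
We do not require $\omega(t)\to0$ as $t\to0$.

1. **Upper bound.** If $B$ is closed and $Y\subset\operatorname{dom}B$ is closed, convex and of diameter at most $R$, an adaptive version of (2) has the ergodic rate $\omega(R/\sqrt k)/\sqrt k$ (Theorem 3.1).
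2. **Optimality.** For every modulus, no randomized method based on products with $B$ and $B^T$ has a better rate uniformly over $Y$ and the dimension. This holds even if it knows all the other data and has unlimited computing power (Theorem 3.2). In particular, the Frank–Wolfe rate for the constrained Lasso cannot be accelerated independently of the number of columns (Corollary 4.1).
3. **The cost of the mesh.** For the constrained Lasso with $n\ge(k+2)^3$ columns whose Kolmogorov widths are at most $(j+1)^{-\alpha}$, the optimal deterministic error after $k$ queries has order $k^{-1/2-\alpha}\min\{1,(\log n)/k\}$ (Theorems 4.1 and 4.2). The upper bound uses a second algorithm, with memory.

The first result combines known devices. A tolerance in a backtracking test is the idea of Nesterov's universal method [10], extended to Hölder variational inequalities in [11]. Relaxation towards the initial point is used in [12]. The endpoint rate $k^{-1/2}$ is known for conditional gradient methods [13].

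The second and third results are the main contribution. For bounded operators, lower bounds of order $1/k$ are due to Nemirovsky [14] and Ouyang and Xu [15]. Frank–Wolfe and perceptron rates were known to be optimal for methods that acquire one column at a time [16, 17]. Products with both $B$ and $B^T$ are stronger. For $\alpha=0$ they give the rate $\sqrt{\log n}/k$ [18], and Karmarkar, O'Carroll and Sidford [19] obtained $k^{-3/2}$ up to polylogarithmic factors, nearly matching the lower bound of Kornowski and Shamir [17]. Randomized lower bounds, also up to logarithms, are studied in [20], and related regret lower bounds in [21]. Mesh independence is a question about precisely these logarithms. The exponent $\frac12+\alpha$ is familiar from greedy approximation [22].

Our lower bounds use the chain construction of [14], a tree code in the spirit of [23], and an information recursion of the kind introduced in [24]. Our second algorithm is a level method [25] with residual smoothing [26]. Its proximal term is a Burkholder-type function [23a], a tool brought to online learning in [27]. Its analysis uses a determinant argument similar to that of [28].

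Section 2 collects the tools. Section 3 presents the adaptive method, its rate and the matching lower bound. Section 4 treats the Lasso, and Section 5 concludes.

## 2 Preliminaries

All spaces are real Hilbert spaces, and $\log$ is the natural logarithm. We assume the following throughout.

- $X$ and $Y$ are nonempty, closed and convex, and $\operatorname{diam}Y\le R$.
- $f$ and $g$ are real-valued, convex and lower semicontinuous on $X$ and $Y$.
- $A$ is bounded, and the $x$-subproblems in (2) have solutions.
- $B$ is a closed linear operator with $Y\subset\operatorname{dom}B$.

Suppose instead that $g$ is an extended-valued closed convex function with $\operatorname{dom}g\subset\operatorname{dom}B$. Then one can take for $Y$ the intersection of a sublevel set of $g$ with a ball, both large enough to contain a solution.

### 2.1 Characterization by variational inequalities

Write $u=(x,y)$, $v=(y,\lambda)$, $w=(x,y,\lambda)$ and $\theta(u)=f(x)+g(y)$. Put
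$$L(w)=\theta(u)-\langle\lambda,Ax+By-b\rangle,\qquad G(\bar w,w)=L(\bar x,\bar y,\lambda)-L(x,y,\bar\lambda).$$
A point $w^*$ with $u^*\in X\times Y$ is a saddle point if and only if $G(w^*,w)\le0$ for all $w$ with $u\in X\times Y$. This is the usual variational inequality, written without the adjoint of $B$. The function $G$ is convex in $\bar w$.

### 2.2 Notation and auxiliary results

**Lemma 2.1.** The modulus (3) is finite, and $\omega(t)\le\omega(s)\max\{1,t/s\}$ for all $s,t>0$. The operator $B$ is weakly sequentially continuous on $Y$, and the $y$-subproblem in (2) has a unique solution.

*Proof.* The set $K=Y-Y$ is convex, symmetric and weakly compact. Its span, normed by the gauge of $K$, is therefore a Banach space that embeds continuously in the ambient space. The restriction of $B$ to this space is closed, hence bounded by the closed graph theorem. So $\omega$ is finite. The inequality holds because $(s/t)K\subset K$ for $s\le t$.

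The graph of $B$ is weakly closed and $B(Y)$ is bounded, which gives weak sequential continuity. The $y$-subproblem thus minimizes a strictly convex, weakly lower semicontinuous function over a weakly compact set. ∎

In finite dimensions, a *query* is a pair $(y,\lambda)$ of arbitrary vectors, and its answer is $(By,B^T\lambda)$. A *method with $k$ queries* knows all the data except $B$, makes at most $k$ adaptively chosen queries, and returns a point of $X\times Y$. Its other computations are arbitrary measurable operations.

Both lower bounds use the following operator.

**Lemma 2.2.** Let $u_1,\dots,u_T$ be orthonormal, let $\psi_0=0,\psi_1,\dots,\psi_T$ be vectors, and put
$$B_0=\sum_{t=1}^Tu_t(\psi_t-\psi_{t-1})^T,\qquad b=\mu u_1.\tag{4}$$

(a) If $\langle\psi_t,y\rangle=\mu$ for $t=1,\dots,T$, then $B_0y=b$.

(b) For every $y$, $\|B_0y-b\|\ge|\mu-\langle\psi_T,y\rangle|/\sqrt T$.

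(c) Suppose that $(\langle\psi_t,y\rangle)_{t=1}^T$ has the form $(0,\dots,0,1,\dots,1,c,0,\dots,0)$ with $|c|\le1$, where any run may be empty. Then $\|B_0y\|\le\sqrt6$.

*Proof.* Part (a) is immediate. For (b), take the inner product of $B_0y-b$ with $\sum_tu_t$. In (c), $\|B_0y\|^2\le1+(1-c)^2+c^2\le6$. ∎

For $1<p<2$, $a\in\mathbb R$ and $V\ge0$, define
$$U(a,V)=\frac1p\Big(\frac2{p-1}|a|^p-(a^2+V)^{p/2}\Big),\qquad\varphi(a,V)=\partial_aU(a,V).$$

**Lemma 2.3.** For all real $s$,
$$U(a+s,V+s^2)\ge U(a,V)+\varphi(a,V)s.$$
Moreover, $s\mapsto\varphi(a+s,V+s^2)$ is continuous and strictly increasing.

*Proof.* The function $N(z)=\|z\|^p/p$ is $C^1$ on $\mathbb R^3$, and $0\preceq\nabla^2N(z)\preceq\|z\|^{p-2}I$ for $z\ne0$. Let $z(s)=(a+s,s,\sqrt V)$. Then
$$\chi(s):=U(a+s,V+s^2)=\frac{2|a+s|^p}{p(p-1)}-N(z(s))$$
is $C^1$, and $\chi'(0)=\varphi(a,V)$. For $s\ne-a$ we have $\|z(s)\|^{p-2}\le|a+s|^{p-2}$ and $\|z'(s)\|^2=2$. Hence $\chi''(s)\ge0$, and $\chi$ is convex. The same bounds give
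$$\tfrac{d}{ds}\varphi(a+s,V+s^2)\ge(2-\sqrt2)|a+s|^{p-2}>0\qquad(s\neq-a).\qquad∎$$

### 2.3 Stopping criterion

Fix $M>0$ and define
$$\operatorname{Gap}(\bar w)=\sup\{G(\bar w,w):u\in X\times Y,\ \|\lambda\|\le M\}.$$
Suppose that $w^*$ is a saddle point with $\|\lambda^*\|\le M/2$, and let $\rho=\|A\bar x+B\bar y-b\|$. Taking $u=u^*$ gives $\theta(\bar u)-\theta(u^*)+M\rho\le\operatorname{Gap}(\bar w)$. The saddle point property gives $\theta(\bar u)-\theta(u^*)\ge-M\rho/2$. Therefore
$$|\theta(\bar u)-\theta(u^*)|\le\operatorname{Gap}(\bar w),\qquad\|A\bar x+B\bar y-b\|\le\frac2M\operatorname{Gap}(\bar w).\tag{5}$$

## 3 Algorithm and convergence analysis

### 3.1 The new algorithm

A test imposed on each single step need not give a mesh-independent rate.

**Example 3.1.** Let $X=\{0\}$, $f=0$, $g(y)=|y_2|$ and
$$Y=[-N^{-2},N^{-2}]\times[-1,1],\qquad B=\operatorname{diag}(N,1),\qquad b=(1/N,1).$$
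Then $\omega(t)\le\sqrt{2t}+t$ for every $N\ge1$, and $\lambda^*=(0,1)$ is a multiplier.

Start the method of [4] at zero with $\beta=1$. For every $r$, the first displacement is a nonzero multiple of $(1,0)$, so its test forces $r>N^2/4$. The later decreases of $r$ have a bounded total factor. Hence, for each fixed $k$, we have $y_2^k=O(N^{-2})$, and the second component of the residual tends to $-1$ as $N\to\infty$.

We therefore test the sum of the quantities $\|\hat y^t-y^t\|_{D_t}^2$, and allow it to be negative. We also adapt $\beta$ together with $r$.

**Algorithm 1. Adaptive linearized ADMM with a cumulative test.**

**Step 0.** Choose $y^0\in Y$ and $M,\tau_0>0$. Set $\hat v^0=v^0=(y^0,0)$, $Z_0=0$, $\tau=\tau_0$ and $k=1$.

**Step 1 (relaxation).** Put $\sigma=\tau_{k-1}/\tau$ and $v^k=v^0-\sigma(v^0-\hat v^{k-1})$.

**Step 2.** Apply (2) to $v^k=(y^k,\lambda^k)$ with $\beta=M^2/\tau$ and $r=\tau/R^2$. Write $\hat v^k=(\hat y^k,\hat\lambda^k)$ and $d^k=\hat y^k-y^k$.

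**Step 3 (test).** Compute
$$Z=Z_{k-1}+\beta\|Bd^k\|^2-r\|d^k\|^2.$$
If $Z>\tau$, double $\tau$ and return to Step 1. Otherwise set $\tau_k=\tau$ and $Z_k=Z$.

**Step 4.** Put $\tilde w^k=(x^k,\hat y^k,\tilde\lambda^k)$ and $\bar w^k=\frac1k\sum_{t=1}^k\tilde w^t$. Stop if $3\tau_k/(2k)$ is below the required accuracy. Otherwise increase $k$ and return to Step 1.

In finite dimensions, each trial uses one product with $B$ and one with $B^T$.

### 3.2 Global convergence analysis

Write $|v|^2=\|y\|^2/R^2+\|\lambda\|^2/M^2$.

**Lemma 3.1.** At every accepted iteration, and for every $w$ with $u\in X\times Y$,
$$2G(\tilde w^k,w)\le\tau_k\big(|v-v^k|^2-|v-\hat v^k|^2\big)+Z_k-Z_{k-1}.$$

*Proof.* The optimality conditions of the two subproblems are
$$f(x)-f(x^k)-\langle\tilde\lambda^k,A(x-x^k)\rangle\ge0,$$
$$g(y)-g(\hat y^k)-\langle\tilde\lambda^k,B(y-\hat y^k)\rangle+r\langle d^k,y-\hat y^k\rangle\ge0.$$
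Adding them and using the definition of $\hat\lambda^k$ gives
$$G(\tilde w^k,w)\le\beta^{-1}\langle\tilde\lambda^k-\lambda,\lambda^k-\hat\lambda^k\rangle+r\langle d^k,y-\hat y^k\rangle.$$
Now use the identities
$$2\langle d^k,y-\hat y^k\rangle=\|y-y^k\|^2-\|y-\hat y^k\|^2-\|d^k\|^2,$$
$$2\langle\tilde\lambda^k-\lambda,\lambda^k-\hat\lambda^k\rangle=\|\lambda-\lambda^k\|^2-\|\lambda-\hat\lambda^k\|^2+\|\tilde\lambda^k-\hat\lambda^k\|^2-\|\tilde\lambda^k-\lambda^k\|^2.$$
Drop the last term and substitute $\tilde\lambda^k-\hat\lambda^k=\beta Bd^k$. ∎

**Lemma 3.2.** Every iteration is accepted after finitely many trials, and
$$\tau_k\le\max\{\tau_0,\ 2M\sqrt{2k}\,\omega(R/\sqrt k)\}.$$

*Proof.* Fix $k$ and let $\delta=\omega(R/\sqrt k)$. By Lemma 2.1, $\|Bd\|^2\le\delta^2(1+k\|d\|^2/R^2)$ for $d\in Y-Y$. So for $\tau\ge M\sqrt{2k}\,\delta$,
$$\beta\|Bd\|^2-r\|d\|^2\le\frac\tau{2k}.$$
Consider a trial with such a $\tau$ at an iteration $j\le k$. Let $i<j$ be the last iteration accepted with a smaller parameter, or $i=0$ if there is none. Then $Z_i\le\tau/2$, and iterations $i+1,\dots,j$ all use $\tau$. Thus $Z\le\tau/2+k\cdot\tau/(2k)=\tau$, and the trial is accepted. Up to iteration $k$, doubling therefore occurs only when $\tau<M\sqrt{2k}\,\delta$. ∎

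**Theorem 3.1.** Under the assumptions of Section 2, Algorithm 1 satisfies
$$\operatorname{Gap}(\bar w^k)\le\frac{3\tau_k}{2k}\le\max\Big\{\frac{3\tau_0}{2k},\ \frac{5M\,\omega(R/\sqrt k)}{\sqrt k}\Big\}.\tag{6}$$
If there is a saddle point with $\|\lambda^*\|\le M/2$, then the objective error and the residual obey (5), and every weak cluster point of $(\bar x^k,\bar y^k)$ solves (1).

*Proof.* Step 1 and convexity give
$$\tau_t|v-v^t|^2\le\tau_{t-1}|v-\hat v^{t-1}|^2+(\tau_t-\tau_{t-1})|v-v^0|^2.$$
Insert this in Lemma 3.1 and sum over $t\le k$. For $u\in X\times Y$ and $\|\lambda\|\le M$ we obtain
$$2k\,G(\bar w^k,w)\le\tau_k|v-v^0|^2+Z_k\le3\tau_k.$$
Lemma 3.2 now gives (6), whose right side tends to zero. The last assertion follows from (5), Lemma 2.1 and the weak lower semicontinuity of $\theta$. ∎

Restricting $Y$ to a discretization subspace does not increase $\omega$, so (6) is uniform over such meshes. Three cases illustrate the bound.

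- If $B$ is bounded, the rate is the classical $O(1/k)$.
- Let $B$ be a constant-coefficient differential operator of order $m$ on $L^2$ of a torus, and let $Y$ be bounded in $H^s$ with $s\ge m$. Interpolation gives $\omega(t)=O(t^{1-m/s})$, so the rate is $O(k^{-1+m/(2s)})$.
- If $Y$ is the unit $\ell_1$ ball and the columns of $B$ have norm at most one, then $\omega\le2$. The rate is $O(k^{-1/2})$ for any number of columns.

### 3.3 Optimality of the rate

**Theorem 3.2.** Let $\bar\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\bar\omega(t)/t$ nonincreasing. Let $R>0$ and $k\ge1$. For every randomized method with $k$ queries there is a feasible finite-dimensional instance of (1) with the following properties.

- $f=g=0$, $A=I$, $X$ is a ball, and $Y$ is a polytope of diameter at most $R$.
- $\omega\le\bar\omega$.
- With probability at least $3/4$, the output satisfies
$$\|A\bar x+B\bar y-b\|\ge\frac{\bar\omega(R/\sqrt k)}{160\sqrt k}.$$

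These instances have the multiplier $\lambda^*=0$. With $\tau_0=M\bar\omega(R)$, Algorithm 1 rejects $O(\log(2k))$ trials in $k$ iterations, and its residual is at most $10\bar\omega(R/\sqrt k)/\sqrt k$. The two bounds therefore agree up to an absolute constant.

The usual argument hides the chain (4) by a random rotation. That is not available here, because every candidate operator must be small on one known set $Y$ that contains all the candidate solutions. We hide the chain in a tree instead.

*Proof.* Put $T=2k+2$ and $\eta=1/(24T)$. Let $q$ be a large integer, and put $N=8T^2q$ and $n=TN$. Split $\mathbb R^n$ into $T$ blocks of dimension $N$, and let $\Sigma=\{\pm q^{-1/2}\}^q$.

*Part 1: the set $Y$.* For each word $\pi\in\Sigma^{t-1}$ with $1\le t\le T$, define a linear isometry $E_\pi$ from $\mathbb R^q$ into block $t$. It repeats a vector $N/q$ times, multiplies it by $\sqrt{q/N}$, and then multiplies the $N$ entries by signs that depend on $\pi$. The signs can be chosen so that
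$$|\langle E_\pi s,E_{\pi'}s'\rangle|\le T^{-1/2}\qquad(\pi\ne\pi'\text{ of equal length},\ s,s'\in\Sigma).\tag{7}$$
Indeed, for independent random signs, each such inner product is an average of $N$ independent signs. By Hoeffding's inequality it violates (7) with probability at most $2e^{-N/(2T)}=2e^{-4qT}$. There are at most $2\cdot4^{qT}$ inner products, and $4\cdot4^{qT}e^{-4qT}<1$. Fix a choice satisfying (7).

For $\mathbf s=(s_1,\dots,s_T)\in\Sigma^T$, put
$$\psi_t(\mathbf s)=E_{s_1\dots s_{t-1}}s_t,\qquad y(\mathbf s)=T^{-1/2}\sum_{t=1}^T\psi_t(\mathbf s).$$
The $\psi_t(\mathbf s)$ are orthonormal. So $Y=\operatorname{conv}\{\pm y(\mathbf s):\mathbf s\in\Sigma^T\}$ lies in the unit ball. Let $X$ be the ball of radius $1/(8T)$ about zero.

*Part 2: the random operator.* Draw $s_1,\dots,s_T$ and $s_2',\dots,s_T'$ independently and uniformly from $\Sigma$, and fix $s_1'\in\Sigma$. Write $\xi_t=(s_t,s_t')$ and $\psi_t=\psi_t(\mathbf s)$. Let $u_t$ be $s_t'$ placed in the first $q$ coordinates of block $t$. Define $B_0$ and $b$ by (4) with $\mu=T^{-1/2}$. Note that $b$, $X$ and $Y$ are deterministic. Finally let
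$$B=B_0+\eta W,$$
where $W$ is independent of $\xi$ and has independent $\mathcal N(0,1/n)$ entries. The event $\mathcal E=\{\|W\|\le3\}$ has probability at least $1-e^{-n/2}$ [29, Theorem II.13].

For any $\bar{\mathbf s}\in\Sigma^T$, consider the sequence $\langle\psi_t,\psi_t(\bar{\mathbf s})\rangle$. It equals $1$ before the first position where $\mathbf s$ and $\bar{\mathbf s}$ differ. At that position it lies in $[-1,1]$, and afterwards it is bounded by (7). It is thus a sequence as in Lemma 2.2(c) plus a sequence of Euclidean norm at most one. Hence $\|B_0y(\bar{\mathbf s})\|\le(\sqrt6+2)/\sqrt T$. Also $\|B_0\|\le2$. On $\mathcal E$ we conclude that
$$\|B\|\le3,\qquad\max_{y\in Y}\|By\|\le\frac5{\sqrt T},\qquad\|By(\mathbf s)-b\|\le\frac1{8T}.\tag{8}$$
In particular the instance is feasible.

*Part 3: the information in the answers.* Fix the random seed of the method. Split its queries into $2k$ single products with vectors $z_1,\dots,z_{2k}$, where odd indices are multiplied by $B$ and even indices by $B^T$. By Gram–Schmidt we may assume that the vectors of each parity are orthonormal; a redundant query is replaced by a new direction. Append a vector $z_{2k+1}$ in the same way, so that the output $\bar y$ lies in the span of the odd-indexed vectors.

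Let $\mathcal A_j$ be the list of the first $j$ answers. It determines $z_{j+1}$. Define
$$a_{t,j}=\begin{cases}\mathbb E\sum_{l\ge t}\langle\psi_l,z_j\rangle^2,&j\text{ odd},\\ \mathbb E\sum_{l\ge t}\langle u_l,z_j\rangle^2,&j\text{ even},\end{cases}\qquad I_{t,j}=I(\xi_{\ge t};\mathcal A_j\mid\xi_{<t}),$$
where $I$ denotes conditional mutual information. We claim that, for $2\le t\le T$ and $0\le j\le2k$,
$$I_{t,j}\le\frac{2n}{\eta^2}\sum_{i=1}^ja_{t-1,i},\qquad a_{t,j+1}\le\frac4q(I_{t,j}+T).\tag{9}$$

For the first inequality, let $H=\sum_{l\ge t}u_l(\psi_l-\psi_{l-1})^T$. Let $\mathbb P_\xi$ be the law of $\mathcal A_j$ given $\xi$, and let $\mathbb Q_\xi$ be its law when $B$ is replaced by $B-H$. The law $\mathbb Q_\xi$ depends only on $\xi_{<t}$, so
$$I_{t,j}\le\mathbb E\,\mathrm{KL}(\mathbb P_\xi\|\mathbb Q_\xi).$$

Condition on $\xi$ and on the earlier answers. The compression of $W$ to the orthogonal complements of the earlier queries on both sides still has independent $\mathcal N(0,1/n)$ entries. This follows by induction from rotational invariance, since each new answer reveals one row or column of that compression.

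Let $i$ be odd, and let $\Pi$ project onto the orthogonal complement of the earlier even-indexed queries. The component of the $i$-th answer in $\ker\Pi$ is the same function of $\mathcal A_{i-1}$ under both laws. The other component is Gaussian with covariance $\eta^2\Pi/n$ under both laws, and the two means differ by $\Pi Hz_i$. This step contributes at most $n\|Hz_i\|^2/(2\eta^2)$ to the divergence. For even $i$ the same holds with $H^T$. Moreover,
$$\|Hz\|^2\le4\sum_{l\ge t-1}\langle\psi_l,z\rangle^2,\qquad\|H^Tz\|^2\le4\sum_{l\ge t}\langle u_l,z\rangle^2.$$
The chain rule for the divergence gives the first inequality in (9).

For the second, let $s$ be uniform on $\Sigma$ and let $\|z\|\le1$. Then $\sqrt q\langle s,z\rangle$ is $1$-subgaussian, so $\mathbb E\exp(q\langle s,z\rangle^2/4)\le\sqrt2$. We use the Donsker–Varadhan inequality
$$\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h.$$
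Fix $l\ge t$ and condition on $\xi_{<l}$. Take for $P$ the joint law of $(\xi_l,\mathcal A_j)$, and for $Q$ the product of its marginals. Under this conditioning, $\psi_l$ is a fixed isometric image of $s_l$. Therefore
$$\frac q4\,\mathbb E\langle\psi_l,z_{j+1}\rangle^2\le I(\xi_l;\mathcal A_j\mid\xi_{<l})+1.$$
The same holds for $u_l$. Summing over $l\ge t$ with the chain rule for information completes the proof of (9).

*Part 4: conclusion.* Put $\gamma_j=a_{j+1,j}$ and $C=8n/(q\eta^2)=64T^3/\eta^2$. The constant $C$ does not depend on $q$. Since $a_{t,i}$ is nonincreasing in $t$, (9) with $t=j+2$ gives
$$\gamma_{j+1}\le\frac{4T}q+C\sum_{i\le j}\gamma_i.$$
Hence $\gamma_j\le4T(1+C)^{j-1}/q$ for $j\le T-1$. Since $\|\bar y\|\le1$,
$$\mathbb E\langle\psi_T,\bar y\rangle^2\le\sum_{j=1}^{T-1}\gamma_j\longrightarrow0\qquad(q\to\infty),$$
uniformly in the seed. For large $q$, with probability at least $3/4$, both $\mathcal E$ and $|\langle\psi_T,\bar y\rangle|\le\mu/2$ hold. Lemma 2.2(b) then gives
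$$\|B\bar y-b\|\ge\frac1{2T}-\frac1{8T}=\frac3{8T},\tag{10}$$
and so $\|\bar x+B\bar y-b\|\ge1/(4T)$. By averaging, there is a single $B$ satisfying (8) for which (10) holds with probability at least $3/4$ over the seed.

It remains to rescale. Put $\delta=\bar\omega(R/\sqrt k)$ and $\kappa=\delta\sqrt k/10$. Apply the argument to the family with data $\frac R2Y$, $\frac{2\kappa}RB$, $\kappa b$ and $\kappa X$. By (8) its modulus satisfies
$$\omega(t)\le\kappa\min\{6t/R,\,10/\sqrt T\}\le\delta\min\{\sqrt k\,t/R,\,1\}\le\bar\omega(t).$$
Since $T\le4k$, the residual is at least $\kappa/(4T)\ge\delta/(160\sqrt k)$. ∎

## 4 The Lasso problem

The experiments in [4] concern the Lasso. We now determine its query complexity. Consider
$$\min_{y\in Y}\ \Phi(y)=g(y)+\|By-b\|,\qquad Y\subset\{y\in\mathbb R^n:\|y\|_1\le1\}.\tag{11}$$
The *constrained Lasso* is the case in which $g=0$ and $Y$ is the whole $\ell_1$ ball. Taking $g=0$, $b=0$ and the simplex for $Y$ gives the minimizing player's problem in the $\ell_2$–$\ell_1$ games of [17, 19]. The *error* of $\bar y\in Y$ is $\Phi(\bar y)-\min_Y\Phi$.

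**Corollary 4.1.** For every randomized method with $k$ queries there is a constrained Lasso, with columns of norm at most one, on which with probability at least $3/4$
$$\Phi(\bar y)-\min\Phi\ge\frac1{40\sqrt k},\qquad\Phi(\bar y)^2-\min\Phi^2\ge\frac1{800k}.$$

*Proof.* In the proof of Theorem 3.2, before rescaling, let $E$ be the known matrix whose columns are all the vectors $y(\bar{\mathbf s})$. It maps the $\ell_1$ ball onto $Y$. Use the matrix $\frac{\sqrt T}5BE$ and the vector $\frac{\sqrt T}5b$. A query to this matrix can be simulated by a query to $B$. The claims follow from (8), (10) and $T\le4k$. ∎

Acceleration must therefore depend on the number of columns. To quantify this, fix $\alpha\ge0$. Let $\mathcal B(n,\alpha)$ be the class of matrices with $n$ columns, and any number of rows, such that for every $j\ge0$ all columns lie within distance $(j+1)^{-\alpha}$ of some subspace of dimension at most $j$. For $\alpha=0$ this says only that the columns have norm at most one.

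### 4.1 An algorithm with memory

The next algorithm keeps the residual exactly along the directions seen so far. It also adapts a separable proximal term to the past movement of each coordinate. Let $n\ge3$ and $p=1+1/\log n$. Squares of vectors and the function $\varphi$ act coordinatewise.

**Algorithm 2. Testing a level $\ell$ with tolerance $\varepsilon$.**

**Step 0.** Set $y^0=V^0=\varphi^0=0$ and $k=1$. Compute $B^Tb$.

**Step 1.** Let $P_{k-1}$ be the orthogonal projection onto $\operatorname{span}\{b,z^1,\dots,z^{k-1}\}$, and put
$$C_k=\{y\in Y:g(y)+\|P_{k-1}(By-b)\|\le\ell\}.$$
If $C_k$ is empty, report that $\min\Phi>\ell$ and stop.

**Step 2.** Compute
$$y^k=\arg\min_{y\in C_k}\sum_{i=1}^n\int_{y_i^{k-1}}^{y_i}\Big[\varphi\big(a,V_i^{k-1}+(a-y_i^{k-1})^2\big)-\varphi_i^{k-1}\Big]\,da.$$
Set $d^k=y^k-y^{k-1}$, $V^k=V^{k-1}+(d^k)^2$ and $\varphi^k=\varphi(y^k,V^k)$.

**Step 3.** Compute $z^k=(I-P_{k-1})By^k$ and $B^Tz^k$. If $z^k=0$, return $y^k$.

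**Step 4.** Put $\varepsilon_k=(\sum_{t\le k}\|z^t\|^{-2})^{-1/2}$. If $\varepsilon_k\le\varepsilon$, return $\bar y=\varepsilon_k^2\sum_{t\le k}\|z^t\|^{-2}y^t$. Otherwise increase $k$ and return to Step 1.

The matrix $P_{k-1}B$ is known from earlier products, so an iteration needs two queries. By Lemma 2.3, Step 2 is a strictly convex problem on a compact convex set.

**Lemma 4.1.** After Step 2 of iteration $k$, the vector $S=\sqrt{V^k}$ satisfies
$$\|S\|_1\le2\min\{k,\ e\log n\}.$$

*Proof.* Clearly $\|S\|_1\le\sum_t\|d^t\|_1\le2k$. The sets $C_t$ decrease, so $y^k\in C_t$ for $t\le k$. Optimality in Step 2 then gives $\langle\varphi^t-\varphi^{t-1},y^k-y^t\rangle\ge0$. Summation by parts and Lemma 2.3 yield
$$0\le\sum_{t=1}^k\langle\varphi^{t-1},d^t\rangle\le\sum_{i=1}^nU(y_i^k,V_i^k)\le\frac1p\big(2\log n\,\|y^k\|_p^p-\|S\|_p^p\big).$$
Since $\|y^k\|_p\le1$, we get $\|S\|_p\le2\log n$. Finally, $\|S\|_1\le n^{1-1/p}\|S\|_p\le e\|S\|_p$. ∎

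**Lemma 4.2.** The report in Step 1 is correct, and any returned point has value at most $\ell+\varepsilon$. If $B\in\mathcal B(n,\alpha)$, then
$$\varepsilon_k\le2\Big(\frac{2e}k\Big)^{1/2+\alpha}\min\Big\{1,\frac{e\log n}k\Big\}.\tag{12}$$

*Proof.* The report is correct because $C_k$ contains every $y\in Y$ with $\Phi(y)\le\ell$. If $z^k=0$, then $\Phi(y^k)\le\ell$. In Step 4, let $c_t=\varepsilon_k^2\|z^t\|^{-2}$. These weights sum to one, and
$$B\bar y-b=\sum_tc_tP_{t-1}(By^t-b)+\sum_tc_tz^t.$$
The $z^t$ are orthogonal, so the last sum has norm $\varepsilon_k$. Convexity gives $\Phi(\bar y)\le\ell+\varepsilon_k$.

To prove (12), let $O$ be the matrix with columns $z^t/\|z^t\|$, and let $\Delta$ have columns $d^t$, for $t\le k$. Since $By^t\in\operatorname{span}\{b,z^1,\dots,z^t\}$, the matrix $O^TB\Delta$ is triangular with diagonal entries $\|z^t\|$.

Write $B\Delta=F\Gamma$, where $F=B\operatorname{diag}(\sqrt{S_i})$ and $\Gamma_{it}=d_i^t/\sqrt{S_i}$. Rows of $\Gamma$ with $S_i=0$ are set to zero. Then $\|\Gamma\|_F^2=\|S\|_1$. Let $\sigma_i$ denote singular values in decreasing order. The product of the $k$ largest singular values is submultiplicative. Together with the arithmetic–geometric mean inequality, this gives
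$$\prod_{t\le k}\|z^t\|\le\prod_{i\le k}\sigma_i(F)\sigma_i(\Gamma)\le\Big(\frac{\|S\|_1}k\Big)^{k/2}\prod_{i\le k}\sigma_i(F).$$

Projecting the columns onto the $j$-th approximating subspace shows that
$$\sum_{i>j}\sigma_i(F)^2\le\|S\|_1(j+1)^{-2\alpha}.$$
With $j=\lfloor i/2\rfloor$ we get $\sigma_i(F)\le\|S\|_1^{1/2}(2/i)^{1/2+\alpha}$. Using the mean inequality once more, and $k!\ge(k/e)^k$,
$$\varepsilon_k\le k^{-1/2}\Big(\prod_{t\le k}\|z^t\|\Big)^{1/k}\le\frac{\|S\|_1}k\Big(\frac{2e}k\Big)^{1/2+\alpha}.$$
Lemma 4.1 completes the proof. ∎

**Theorem 4.1.** Let $n\ge3$, $B\in\mathcal B(n,\alpha)$ and $0<\varepsilon\le2$. A deterministic method, which does not use $\alpha$, solves (11) to error $\varepsilon$ with at most $C_\alpha Q(\varepsilon)$ queries, where
$$Q(\varepsilon)=\min\Big\{\varepsilon^{-2/(1+2\alpha)},\ \Big(\frac{\log n}\varepsilon\Big)^{2/(3+2\alpha)}\Big\}.$$
Consequently, $k$ queries suffice for error $C_\alpha'\,k^{-1/2-\alpha}\min\{1,(\log n)/k\}$. The constants depend only on $\alpha$.

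*Proof.* Let $y'$ minimize $g$ on $Y$. Then $\Phi(y')-2\le\min\Phi\le\Phi(y')$. Maintain an interval containing $\min\Phi$, together with a point whose value is at most the right endpoint.

While the length $\delta$ of the interval exceeds $\varepsilon$, run Algorithm 2 at its midpoint with tolerance $\delta/4$. By Lemma 4.2, this takes $O_\alpha(Q(\delta))$ queries and leaves an interval of length at most $3\delta/4$. Since $Q(c\varepsilon)\le c^{-2/(3+2\alpha)}Q(\varepsilon)$ for $c\ge1$, the costs are bounded by a geometric series with sum $O_\alpha(Q(\varepsilon))$.

Solving for $\varepsilon$ gives the second assertion; error $2$ needs no query. ∎

### 4.2 The matching lower bound

**Theorem 4.2.** Let $k\ge1$, $T=k+1$ and $n\ge(k+2)^3$. For every deterministic method with $k$ queries there is a constrained Lasso with $B\in\mathcal B(n,\alpha)$ and optimal value zero on which
$$\|B\bar y-b\|\ge\frac1{25}\,T^{-1/2-\alpha}\min\Big\{1,\frac{\log n}T\Big\}.$$

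*Proof.* Put
$$h=\min\{T,\lfloor\tfrac13\log_2n\rfloor\},\qquad J=\lceil T/h\rceil,\qquad\kappa=T^{-\alpha}/\sqrt6.$$
Choose $J$ disjoint blocks of $2^h(T+1)$ coordinates each. They fit, because $J2^h(T+1)\le(T+1)^2n^{1/3}\le n$. Divide the times $1,\dots,T$ into $J$ consecutive periods of length at most $h$, one for each block.

We construct (4) with $\mu=1/J$ and $2T$ rows, and present the instance $(\kappa B_0,\kappa\mu u_1)$. The unit vector $u_1$ is fixed in advance. Denote the queries by $(y_t,\lambda_t)$ for $t\le k$, and the output by $y_T$.

At the start of each period, let the *active set* $\mathcal S$ be the block of that period. At time $t$, choose $\psi_t$ as an extreme point of the symmetric polytope
$$\{\psi\in[-1,1]^n:\ \operatorname{supp}\psi\subset\mathcal S,\ \psi\perp y_1,\dots,y_t\}.$$
At most $t$ of its coordinates in $\mathcal S$ differ from $\pm1$, since otherwise it could be perturbed in two opposite directions. After changing its sign if necessary, the set $\mathcal S'=\{i:\psi_t(i)=1\}$ satisfies
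$$|\mathcal S'|+T\ge\tfrac12(|\mathcal S|+T).$$
Replace $\mathcal S$ by $\mathcal S'$. For $t\le k$, also choose a unit vector $u_{t+1}$ orthogonal to $u_1,\dots,u_t,\lambda_1,\dots,\lambda_t$.

The terms of (4) with index greater than $t$ contribute nothing to $B_0y_t$ or $B_0^T\lambda_t$. So query $t$ can be answered at time $t$, consistently with the final matrix.

For each coordinate $i$, the sequence $(\psi_t(i))_t$ has the form in Lemma 2.2(c). The columns of $\kappa B_0$ thus have norm at most $T^{-\alpha}$. The rank is at most $T$, so $\kappa B_0\in\mathcal B(n,\alpha)$.

At the end of period $j$ we have $|\mathcal S|+T\ge T+1$, so the active set contains some index $i_j$. The vector $y^*=\frac1J\sum_je_{i_j}$ has $\ell_1$ norm one and satisfies $\langle\psi_t,y^*\rangle=\mu$ for all $t$. By Lemma 2.2(a), the optimal value is zero.

On the other hand, $\langle\psi_T,y_T\rangle=0$. By Lemma 2.2(b), the residual of the output is at least $\kappa/(J\sqrt T)$. The claim follows from $J\le2T/h$ and $h\ge\frac15\min\{T,\log n\}$. ∎

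## 5 Conclusion

Suppose that $B$ is closed and that the bounded closed convex set $Y$ lies in its domain. Then adaptivity removes $\|B\|$ from the ergodic rate of linearized ADMM. The resulting rate $\omega(R/\sqrt k)/\sqrt k$ is the best that any method based on matrix–vector products can guarantee from $\omega$ and $R$ alone. For the constrained Lasso with $n\ge(k+2)^3$ columns, deterministic acceleration begins after about $\log n$ queries and then gains a factor of exactly the order $k/\log n$.

These results have limits. The lower bounds are worst-case statements, and the dimension in Theorem 3.2 grows rapidly with $k$. Theorem 3.1 concerns averaged iterates. Theorem 4.1 bounds the number of queries, and not the cost of the inner convex programs. We do not know whether the sharp dependence on $\log n$ also holds for randomized methods.
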